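\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fc}{\mathcal{F}}
\newcommand{\gc}{\mathcal{G}}
\newcommand{\kc}{\mathcal{K}}
\newcommand{\nc}{\mathcal{N}}

\title{\textbf{A short proof of weighted uniform consistency of kernel density
estimators with general bandwidth sequences}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f_{n,h}$ be the kernel estimator of a bounded density $f$ on $\R^d$, and let
$\psi$ be a weight for which $\psi f^\beta$ is bounded, where $0<\beta<1/2$. Dony and
Einmahl (2006) showed that $\|\psi(f_{n,h}-\E f_{n,h})\|_\infty$ is
$O(\sqrt{|\log h|/(nh)})$ uniformly over a range of bandwidths, in probability or almost
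surely according to the tail of $\psi(X)$. We derive both of their theorems from one
uniform Chernoff bound, which is proved here by Jensen's inequality and a union bound.
No chaining, concentration of measure or blocking is involved, and several regularity
assumptions on $f$ turn out to be unnecessary.
\end{abstract}

\noindent\textbf{Keywords:} kernel density estimator, weighted sup-norm, uniform in
bandwidth, Chernoff bound, shadow sample.\smallskip\\
\noindent\textbf{AMS Subject Classifications:} 60E15, 60F15, 62G07.

\section{Introduction}

Consider independent random vectors $X,X_1,X_2,\ldots$ in $\R^d$ with a common law $P$
that has a Lebesgue density $f$. By a kernel we mean a Borel function $K\ge0$ that
vanishes outside $[-1/2,1/2]^d$ and for which
\[
\int_{\R^d}K(s)\,ds=1, \tag{K.i}
\]
\[
\kappa:=\sup_{s\in\R^d}K(s)<\infty. \tag{K.ii}
\]
The associated estimator of $f$ with bandwidth $h\in(0,1)$ is
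\[
f_{n,h}(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-t}{h^{1/d}}\Big),\qquad t\in\R^d .
\]
For regular kernels and suitable deterministic bandwidths, the random error
$f_{n,h}-\E f_{n,h}$ has sup-norm of order $\sqrt{|\log h|/(nh)}$. See Stute
\cite{Stute} and Einmahl and Mason \cite{EM00} for compact sets, and Gin\'e and Guillou
\cite{GG} for the whole space. Gin\'e, Koltchinskii and Zinn \cite{GKZ} determined when
this order survives multiplication by an unbounded weight $\psi$. Combining their
approach with that of Einmahl and Mason \cite{EM05}, Dony and Einmahl \cite{DE} made the
weighted bounds uniform in $h$, so that they cover bandwidths chosen from the data.

The proof in \cite{DE}, which is the only one we know of, cuts the bandwidth range into
dyadic blocks and, for each block, cuts the space into three regions. One region is
eventually far from all observations. The second requires conditional binomial estimates
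for the number of neighbors of each observation. The third requires an entropy bound for
weighted kernel classes, a moment inequality based on chaining, and Talagrand's
inequality \cite{Tal}. The almost sure result needs a further blocking of the sample
sizes. Our purpose is to replace all of this by one elementary inequality, applied in the
same way at every location and bandwidth.

We now list the hypotheses, keeping the labels of \cite{DE}. Throughout, $|\cdot|$ is the
maximum norm on $\R^d$.

\paragraph{Assumptions on the kernel.}
Put $\kc=\{K((\cdot-t)/h^{1/d}):t\in\R^d,\ h>0\}$, and let $\nc(\epsilon,\kc,d_Q)$ be the
least number of $L_2(Q)$-balls of radius $\epsilon$ that cover $\kc$. We require
constants $C_K,\nu>0$ such that, for every probability measure $Q$ on $\R^d$,
\[
\nc(\kappa\epsilon,\kc,d_Q)\le C_K\epsilon^{-\nu},\qquad 0<\epsilon<1, \tag{K.iii}
\]
and a countable class $\kc_0\subset\kc$ such that
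\[
\text{each member of $\kc$ is a pointwise limit of a sequence in $\kc_0$.} \tag{K.iv}
\]

\paragraph{Assumptions on the density and the weight function.}
The density $f$ is bounded, and $\psi$ is a measurable function from $B_f=\{f>0\}$ to
$(0,\infty)$. Weighted sup-norms are taken over $B_f$. For each $\delta>0$ there are
$c,h_0>0$ such that
\[
c^{-1}\psi(x)^{1-\delta}\le\psi(y)\le c\,\psi(x)^{1+\delta},
\qquad x,y\in B_f,\ |x-y|\le h_0. \tag{W.ii}
\]
For each $r>0$,
\[
\lim_{\rho\to0}\,\sup\Big\{\Big|\frac{\psi(y)}{\psi(x)}-1\Big|:
x,y\in B_f,\ \psi(x)\le\rho^{-r},\ |x-y|\le\rho\Big\}=0. \tag{W.iii}
\]
Finally, for some $\beta\in(0,1/2)$,
\[
\|f^\beta\psi\|_\infty<\infty. \tag{WD.i}
\]

\paragraph{Assumptions on the bandwidths.}
Let $a_t=t^{-\alpha}L_1(t)$ and $b_t=t^{-\mu}L_2(t)$, with $0<\mu<\alpha<1$ and $L_1,L_2$
slowly varying, and write
\[
\lambda(t)=\sqrt{ta_t|\log a_t|},\qquad \lambda_n(h)=\sqrt{nh|\log h|}.
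\]
Then $\lambda$ is regularly varying with index $(1-\alpha)/2$. As in \cite{DE}, we suppose
that it is increasing. The quantity to be bounded is
\[
\Delta_n=\sup_{a_n\le h\le b_n}\sqrt{\frac{nh}{|\log h|}}\,
\|\psi(f_{n,h}-\E f_{n,h})\|_\infty .
\]

\begin{theo}\label{th1}
Under the assumptions above, the condition
\begin{equation}\label{weak}
\limsup_{t\to\infty}\,t\,\PP\{\psi(X)>\lambda(t)\}<\infty
\end{equation}
implies that $\Delta_n$ is stochastically bounded.
\end{theo}

\begin{theo}\label{th2}
Under the assumptions above, the condition
\begin{equation}\label{strong}
\int_1^\infty\PP\{\psi(X)>\lambda(t)\}\,dt<\infty
\end{equation}
implies that $\limsup_{n\to\infty}\Delta_n\le C$ almost surely, for a nonrandom
$C<\infty$.
\end{theo}

\paragraph{Remark.}
These are Theorems 1.1 and 1.2 of \cite{DE} with some hypotheses removed. We do not need
$B_f$ to be open or $f$ and $\psi$ to be continuous, and we do not need the conditions
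(D.i), (D.ii) and (WD.ii) of that paper, which restrict the local oscillation of $f$. As
observed in \cite{DE}, the theorems give the rate $\sqrt{|\log a_n|/(na_n)}$ for any
bandwidth in $[a_n,b_n]$ that depends on the data or the location. For the necessity of
(\ref{weak}) and (\ref{strong}), see \cite{GKZ,DE}.

\medskip
Our main tool, Lemma \ref{lem1}, says that Chernoff's bound holds simultaneously for all
functions in $\kc$ and all values of the exponential parameter $u$ up to $\log n$.
Bounded values of $u$ would only give an inequality of Bernstein type. Uniform
inequalities of that type are known to have elementary proofs: see Bartlett and Lugosi
\cite{BL}, and Portier \cite{Por}, who applies his to kernel estimators on the line,
uniformly in location and bandwidth. Their additive term of order $\log n$ is too large
for the present problem, since under (\ref{weak}) a single observation in the tail may
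already contribute a term of order one to $\Delta_n$. In the tail we take $u$ of order
$\log n$, which reduces the additive term to a constant. The condition $\beta<1/2$ is
what allows such a large $u$.

The proof of Lemma \ref{lem1} adapts a known device. The auxiliary sample of Vapnik and
Chervonenkis \cite{VC} was taken much larger than the original one by Devroye \cite{Dev}.
Arranging it in rows, randomizing within each row and removing it by Jensen's inequality
is the method that Catoni \cite{Cat04,Cat07} uses for classification rules. The role of
$\max_{i\le n}\psi(X_i)$, and the comparison of $\psi(t)$ with its value at a nearby
observation, come from \cite{GKZ}.

In Section 2 we bound $\Delta_n$ in terms of this maximum, outside events with summable
probabilities, and deduce Theorem \ref{th1}. The same bound gives Theorem \ref{th2} in
Section 3.

\section{Proof of Theorem 1.1}

The two lemmas of this section use neither (\ref{weak}) nor (\ref{strong}). Let
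$\gc=\kappa^{-1}\kc$, a class of functions with values in $[0,1]$. We write
$S_ng=\sum_{i=1}^ng(X_i)$, and $Rg=\int g\,dR$ for a probability measure $R$.

\begin{lem}\label{lem1}
Let $A=4\nu+5$. For each $n\ge2$ there is an event $\Omega_n$ with
$\PP(\Omega_n^c)\le e^6C_Kn^{-2}$ on which
\begin{equation}\label{chernoff}
|S_ng-nPg|\le ue^u\,nPg+\frac{A\log n}{u}
\qquad\text{for all } g\in\gc,\ 0<u\le\log n .
\end{equation}
\end{lem}

\begin{proof}
For a probability measure $R$, set
\[
Z_R(g,u)=uS_ng-(e^u-1)\,nRg,\qquad
Z_R^*=\sup_{g\in\gc,\ |u|\le\log n}Z_R(g,u).
\]
By (K.iv) and dominated convergence, the supremum may be restricted to a fixed countable
set. We shall show that
\begin{equation}\label{moment}
\E\exp Z_P^*\le e^6C_Kn^{4\nu+3}.
\end{equation}
This suffices. By Markov's inequality, $\Omega_n=\{Z_P^*\le A\log n\}$ then has the
stated probability, and on $\Omega_n$ we have, for $g\in\gc$ and $0<u\le\log n$,
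\[
\pm u(S_ng-nPg)\le(e^{\pm u}-1\mp u)\,nPg+A\log n\le u^2e^u\,nPg+A\log n .
\]

To prove (\ref{moment}), take an array $(Y_{ij})_{i\le n,\,j\le n^2}$ of independent
vectors with law $P$. Let $J_1,\ldots,J_n$ be uniform on $\{1,\ldots,n^2\}$, independent
of each other and of the array. Since (\ref{moment}) concerns only the law of the sample,
we may assume that $X_i=Y_{iJ_i}$. Let $Q_i$ be the empirical measure of row $i$, and let
$Q=n^{-1}\sum_iQ_i$ be that of the whole array.

We first replace $P$ by $Q$. Given $\fc=\sigma(J_i,X_i:i\le n)$, the entries that were
not selected still have law $P$, so
\[
\E[\,nQg\mid\fc\,]=nPg+n^{-2}(S_ng-nPg).
\]
As $|S_ng-nPg|\le n$ and $|e^u-1|\le n$, it follows that
$Z_P(g,u)\le1+\E[Z_Q(g,u)\mid\fc]$. Hence $Z_P^*\le1+\E[Z_Q^*\mid\fc]$ almost surely, and
Jensen's inequality gives
\begin{equation}\label{jensen}
\E\exp Z_P^*\le e\,\E\exp Z_Q^* .
\end{equation}

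Now fix the array, and let $\E_J$ denote the average over $J_1,\ldots,J_n$. By convexity,
$e^{ug}\le1+(e^u-1)g$. Therefore, for each pair $(g,u)$,
\begin{equation}\label{single}
\E_J\exp Z_Q(g,u)\le\prod_{i=1}^n\big(1+(e^u-1)Q_ig\big)\,e^{-(e^u-1)Q_ig}\le1 .
\end{equation}
Only polynomially many pairs matter. By (K.iii), there is a set $\gc'\subset\gc$ of at
most $C_Kn^{4\nu}$ functions, depending only on the array, such that each $g\in\gc$ is
within $2n^{-4}$ of some $g'\in\gc'$ in $L_2(Q)$. Every entry has $Q$-mass at least
$n^{-3}$, so $|g-g'|\le2n^{-2}$ at every entry. Replacing $g$ by $g'$ thus changes
$Z_Q(g,u)$ by at most $(|u|+|e^u-1|)\,n\cdot2n^{-2}\le4$. Since
$|\partial Z_Q/\partial u|\le n^2$, rounding $u$ toward zero to a multiple of $n^{-2}$
changes it by at most $1$. There are at most $2n^2\log n+1\le n^3$ such multiples in
$[-\log n,\log n]$. Summing (\ref{single}) over the resulting pairs, we obtain
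\[
\E_J\exp Z_Q^*\le e^5C_Kn^{4\nu+3}.
\]
This holds for every value of the array, and with (\ref{jensen}) it yields
(\ref{moment}).
\end{proof}

The next step is deterministic. Discarding a null set, we assume that all $X_i$ lie in
$B_f$, and we put $M_n=\max_{i\le n}\psi(X_i)$.

\begin{lem}\label{lem2}
There are nonrandom $C_0,n_0<\infty$ such that, for $n\ge n_0$,
\[
\Delta_n\le C_0\Big(1\vee\frac{M_n}{\lambda(n)}\Big)
\qquad\text{on }\ \Omega_n\cap\{M_n\le n\}.
\]
\end{lem}

\begin{proof}
Fix $t\in B_f$ and $h\in[a_n,b_n]$. Neither the constants below nor the meaning of
``large $n$'' will depend on $t$, $h$ or the sample. With
\[
g=\kappa^{-1}K\Big(\frac{\cdot-t}{h^{1/d}}\Big),\qquad w=\frac{\psi(t)}{\lambda_n(h)},
\]
the contribution of $(t,h)$ to the supremum $\Delta_n$ is $\kappa w|S_ng-nPg|$. Let
$\gamma=(1-\alpha)/3$. Regular variation, and the monotonicity of $h|\log h|$ on
$(0,1/e)$, show that for large $n$
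\begin{equation}\label{rv}
h\le n^{-\mu/2},\qquad \lambda_n(h)\ge\lambda(n)\ge n^\gamma\log n .
\end{equation}

We begin by estimating $Pg$. Since $\beta<1/2$, we can choose $\delta,\theta>0$ with
$(1-\delta)/\beta=2+\theta$. For $x\in B_f$ with $|x-t|\le h_0$, conditions (WD.i) and
(W.ii) give
\[
f(x)\le\big(\|f^\beta\psi\|_\infty/\psi(x)\big)^{1/\beta}
\le\big(c\|f^\beta\psi\|_\infty\big)^{1/\beta}\psi(t)^{-2-\theta}.
\]
Moreover, $f$ is bounded, and $g$ vanishes outside the cube of volume $h$ centered at
$t$. Hence $Pg\le C_1h\,(1\vee\psi(t))^{-2-\theta}$ for large $n$ and some constant
$C_1$. By (\ref{rv}), with $C_2=2C_1/\mu$,
\begin{equation}\label{mass}
w^2\,(nPg)\log n=\frac{\psi(t)^2Pg}{h}\cdot\frac{\log n}{|\log h|}
\le C_2\,(1\vee\psi(t))^{-\theta}.
\end{equation}

Let $\epsilon=1\wedge(\gamma\theta)$. We apply (\ref{chernoff}) with
\[
u=(w\wedge\epsilon)\log n .
\]
If $\psi(t)\le n^\gamma$, then $u\le w\log n\le1$ by (\ref{rv}). Otherwise
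$e^u\le n^{\gamma\theta}\le\psi(t)^\theta$. Either way $e^u\le e\,(1\vee\psi(t))^\theta$,
so on $\Omega_n$ we get from (\ref{mass}) that
\begin{equation}\label{main}
w|S_ng-nPg|\le e^uw^2\,(nPg)\log n+\frac{Aw}{w\wedge\epsilon}
\le eC_2+\frac A\epsilon\,(1\vee w).
\end{equation}

This is a bound of the required form when $w\le1$. If $w>1$ and $S_ng=0$, the left side
of (\ref{main}) equals $w\,nPg$, which is at most $C_2$ by (\ref{mass}). Finally, if
$S_ng>0$, then $|X_i-t|\le h^{1/d}\le n^{-\mu/(2d)}$ for some $i\le n$. On $\{M_n\le n\}$
we can apply (W.iii) with $\rho=n^{-\mu/(2d)}$ and $r=2d/\mu$, because
$\psi(X_i)\le n=\rho^{-r}$. For large $n$ it gives $\psi(t)\le2\psi(X_i)$, and so
$w\le2M_n/\lambda(n)$ in (\ref{main}). The lemma follows with
$C_0=\kappa(eC_2+2A/\epsilon)$.
\end{proof}

To finish the proof of Theorem \ref{th1}, let $B$ be the upper limit in (\ref{weak}) and
fix $m>1$. The index of $\lambda$ is less than one, so
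$\lambda(mn)\le m\lambda(n)\le n$ for large $n$. For such $n$, Lemma \ref{lem2} shows
that
\[
\{\Delta_n>C_0m\}\subset\Omega_n^c\cup\{M_n>\lambda(mn)\}.
\]
By Lemma \ref{lem1},
\[
\limsup_{n\to\infty}\PP\{\Delta_n>C_0m\}
\le\limsup_{n\to\infty}\,n\,\PP\{\psi(X)>\lambda(mn)\}\le\frac Bm ,
\]
and the right side tends to zero as $m\to\infty$. \qed

\section{Proof of Theorem 1.2}

Since $\lambda$ is increasing, (\ref{strong}) implies that
$\sum_n\PP\{\psi(X_n)>\lambda(n)\}<\infty$. By the Borel--Cantelli lemma, almost surely
$\psi(X_i)\le\lambda(i)$ for all but finitely many $i$. As $\lambda(n)\uparrow\infty$, it
follows that $M_n\le\lambda(n)\le n$ for all large $n$. Lemma \ref{lem1} gives
$\sum_n\PP(\Omega_n^c)<\infty$, so almost surely $\Omega_n$ also occurs for all large
$n$. By Lemma \ref{lem2}, therefore, $\limsup_{n\to\infty}\Delta_n\le C_0$ almost
surely. \qed

\end{document}
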